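\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

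\title{Local independence forces stability in mean-field spin glasses\\ with an arbitrary reference measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that local independence, the asymptotic decorrelation of a typical pair of spins, forces the stability conditions of the replica-symmetric phase. Add a Gaussian Sherrington-Kirkpatrick interaction of strength $\beta$ to an arbitrary system of $N$ bounded spins, and suppose that the result is locally independent. Observe its thermal fluctuations in Gaussian noise at signal-to-noise ratio $s$, knowing any $O(N)$ bits about the disorder. Then the relative entropy from pure noise is at most $Ns^2/4\beta^2+o(N)$, with high probability. The bound has a non-asymptotic form, which also applies at every temperature to the states obtained by pinning many random spins. As $s\to0$ it becomes a universal Almeida-Thouless inequality: the squared correlations along any bounded-degree graph sum to at most $\beta^{-2}+o(1)$ per site. This is sharp. For the Ising ferromagnet on $\mathbb{Z}^d$ at or above its critical temperature, local independence is lost exactly as $\beta^2$ crosses the inverse of the bubble diagram. Assuming thin-shell and overlap concentration, we prove the corresponding inequality, in mean, for Gardner's perceptron with arbitrary weights of bounded norm and with hard or soft constraints.
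\end{abstract}

\tableofcontents

\section{Introduction}

A Gibbs measure is locally independent when a few spins, picked at random, are nearly independent under it. Wee and Tatikonda \cite{WT} derived this property from thin-shell and overlap concentration in the Sherrington-Kirkpatrick (SK) and Gardner models. They proposed it as a characterization of the \emph{replica-symmetric} (RS) phase.

A characterization of a phase should also explain where the phase ends. Physics offers two reasons for the RS phase to end: the instability of de Almeida and Thouless (AT) \cite{AT}, and the vanishing of the entropy \cite{KM}. The AT condition has been made rigorous through variational bounds on the free energy. These proofs work with a product or spherical reference measure, for which the bounds can be evaluated.

This paper shows that local independence by itself forces both conditions, as two cases of one information inequality. No formula for the free energy is used, and the Hamiltonian is not perturbed. The reference measure can therefore be arbitrary. It may be a critical lattice model, a short-range or diluted spin glass, or a structured prior in an inference problem.

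\subsection{Main results}

Let $\mu=\mu_N$ be any probability measure on the ball $\{x\in\R^N:\|x\|^2\le N\}$. For $\beta>0$ and independent standard Gaussians $g=(g_{ij})$, consider the Gibbs measure
\begin{equation}\label{eq:SK}
G(\ud x)=\frac{1}{Z_N}e^{-H_N(x)}\mu(\ud x),\qquad -H_N(x)=\frac{\beta}{\sqrt{2N}}\sum_{i,j\le N}g_{ij}x_ix_j .
\end{equation}
External fields and all other interactions are absorbed into $\mu$. Exchangeability among sites is not assumed. Write $m$ and $C$ for the mean and the covariance matrix of $G$, and $\|\cdot\|$ for the Hilbert-Schmidt norm. We call $G$ \emph{locally independent} if
\begin{equation}\label{eq:LI}
\delta:=\frac{\E\|C\|}{N}\longrightarrow0\qquad\text{as }N\to\infty .
\end{equation}
For spins in $[-1,1]$, this follows from the two-spin case of the definition in \cite{WT}. It also follows from overlap concentration, because $\|C\|^2/N^2$ is at most the Gibbs variance of the overlap.

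Let $\omega$ be a function of the disorder with finitely many values and Shannon entropy $\Ent(\omega)$. An example is the list of magnetizations, rounded to a fixed precision. For $x\sim G$ and an independent standard Gaussian vector $W$, define the \emph{visibility} of the thermal fluctuations by
\begin{equation}\label{eq:psi}
\psi_N(s\,|\,\omega):=\frac1N\KL\Big(\cL\big(\sqrt s\,(x-m)+W\,\big|\,\omega\big)\,\Big\|\,\cL(W)\Big),\qquad s\ge0 .
\end{equation}
The results are the following.
\begin{itemize}
\item Theorem \ref{thm:main} shows that for every $N$, $\mu$, $\beta$, $s$ and $\omega$,
\begin{equation}\label{eq:intro}
\E\Big(\psi_N(s\,|\,\omega)-\frac{s^2}{4\beta^2}\Big)_+\le 3s\sqrt\delta+\delta\,\frac{\Ent(\omega)}{N}.
\end{equation}
Under local independence, the right side vanishes whenever $\Ent(\omega)=O(N)$.

\item For spins in $[-1,1]$, small values of $s$ give a universal AT inequality (Corollary \ref{cor:AT}). For any deterministic graph $\cE$ of maximal degree $\Delta$, with loops allowed,
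\begin{equation}\label{eq:introAT}
\E\Big(\frac1N\sum_{(i,j)\in\cE}C_{ij}^2-\frac1{\beta^2}\Big)_+\le60\,\Delta^3\delta^{1/4}.
\end{equation}
The classical condition retains only the loops $i=j$.

\item Both inequalities hold for the states obtained by pinning random spins, and pinning makes $\delta$ small at every temperature (Corollary \ref{cor:pin}). Hence an SK interaction of any fixed strength bounds the local spin-glass susceptibility of most pinned states by essentially $\beta^{-2}$, whatever system of spins in $[-1,1]$ it is added to.

\item The inequalities are sharp. In the classical SK model, \eqref{eq:intro} yields the known necessary and sufficient criterion for replica symmetry (Section \ref{sec:site}). Theorem \ref{thm:converse} is a converse at zero overlap, for symmetric $\pm1$ reference measures with a concentration property. As a consequence, for the Ising ferromagnet on $\mathbb Z^d$ at or above its critical temperature, the threshold for local independence is $\beta^2=1/\mathsf B$, where $\mathsf B$ is the bubble diagram (Theorem \ref{thm:lattice}). At the Ising critical point, arbitrarily weak mean-field disorder therefore creates spin-glass order when $2\le d\le4$, and does not when $d\ge5$.

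\item Theorem \ref{thm:gardner} is the analogue of \eqref{eq:intro}, in mean and as $N\to\infty$, for the perceptron with Gaussian patterns. It assumes thin-shell and overlap concentration, and allows any reference measure on the ball and hard constraints. It implies the Gardner-Derrida stability condition and, for $\pm1$ weights, the Krauth-M\'ezard entropy condition (Corollary \ref{cor:gardner}).
\end{itemize}
We do not prove a converse at nonzero overlap, and for the perceptron we do not identify the limiting overlap.

\subsection{Outline of the general inequality: Theorem \ref{thm:main}}

The idea is easiest to see when $\mu$ is symmetric, so that $m=0$, and $\omega$ is constant. Draw $x\sim G$. Give an observer a noisy copy of the disorder and a noisy copy of the sample:
\[
g_t=\sqrt t\,g+\sqrt{1-t}\,g',\qquad Y_u=\sqrt u\,x+W .
\]
Let $F(t,u)$ be the relative entropy of this pair from pure noise. We want $F(0,s)=N\psi_N(s)$. We know $F(1,0)=0$, since the disorder alone \emph{is} pure noise.

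The gradient in $g$ of the log-likelihood of $x$ is $\beta(xx^\top-C)/\sqrt{2N}$. By local independence $C$ is negligible here. So from the observer's point of view, $x$ is a signal planted in $g$. If $\hat x$ is the observer's posterior mean of $x$, then
\[
\partial_uF=\frac12\E\|\hat x\|^2,\qquad \partial_tF\ge\frac{\beta^2}{4N}\E\|\hat x\|^4-o(N).
\]
Completing the square, $F(t,s(1-t))$ decreases at rate at most $Ns^2/4\beta^2+o(N)$. This gives the bound.

Two new terms appear in general. The mean $m$ enters the gradient, and $\omega$ carries information about $g$. Both have order $N$, like the quantity to be bounded. We therefore plant $n$ centered replicas at once. The main terms grow like $nN$, while the two new terms grow at most like $\sqrt n\,N$. The price is an error involving the $n$ largest eigenvalues of $C$, which local independence controls.

\subsection{Related work}

\paragraph{Local independence.} For $\pm1$ spins, local independence was deduced from overlap concentration by Talagrand (\cite{Tal1}, Section 1.4). The framework of \cite{WT} covers soft spins and Gardner models with a product reference measure. More recent approaches are in \cite{MRS} and \cite{AL}. These works give sufficient conditions for local independence, whereas we study what it implies.

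\paragraph{The boundary of the replica-symmetric phase.} Toninelli \cite{Ton} used Guerra's bound to show that the RS formula fails in the classical SK model beyond the AT line. Exact criteria come from the Parisi formula (\cite{Tal2}, Chapter 13, and \cite{JT}). Lopatto \cite{Lop} proved that the AT line is the true boundary, and Kusuoka and Nakajima \cite{KN} proved optimal overlap concentration strictly inside it. In other models the AT condition is not sufficient \cite{MS}, which is why all values of $s$ matter in \eqref{eq:intro}. At low temperature, the diagonal case of \eqref{eq:introAT} is Plefka's condition \cite{Ple}. For Ising mixed $p$-spin models it is obtained from the Parisi functional \cite{AC,CPS}. To our knowledge, no such condition was known for a general reference measure.

\paragraph{Gardner models.} The stability condition for the perceptron was predicted in \cite{GD}, and the entropy condition in \cite{KM}. Variational formulas for the free energy of the Ising and spherical perceptrons with bounded potentials were found recently \cite{OAI}; see also \cite{CM}. Theorem \ref{thm:gardner} does not use them, and is not restricted to these two sets of weights.

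\paragraph{Sources of the method.} Trading a matrix observation for a vector observation is the form that Guerra's interpolation \cite{Gue} takes in Bayesian inference \cite{KXZ}. Revealing measurements one by one, as we do for the perceptron, appears in \cite{RP}. Those arguments concern models with a planted signal. We run them under the true joint law of the disorder and the replicas, where one endpoint is trivial. Using many nearly orthogonal replicas to overcome a cost of order $N$ is an idea of Subag \cite{Sub}; see also \cite{CPS}. The pinning arguments go back to \cite{Mon,RT}. The proof of the converse adapts \cite{EK} to dependent spins.

\subsection{Organization and notation}

\paragraph{Organization.} Section \ref{sec:general} proves the general inequality, and Section \ref{sec:converse} the converse. Section \ref{sec:SK} treats classical, soft-spin and lattice versions of the SK model. Section \ref{sec:gardner} treats the perceptron, with two lemmas deferred to Appendix \ref{app}.

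\paragraph{Notation.} Averages under $G$ are written $\langle\cdot\rangle$, and $\E$ averages over all randomness. Replicas are $x^1,x^2,\dots$, and $R_{ab}=x^a\cdot x^b/N$. The vector of ones is $\one$, and the indicator of $A$ is $1_A$. The standard Gaussian measure on any Euclidean space is $\gamma$. The letters $W$, $W'$ and $g'$ denote standard Gaussian noise of the appropriate shape, independent of everything else. For a random vector $Y$ and a $\sigma$-field $\cF$, put
\[
\D(Y\,|\,\cF):=\E\KL\big(\cL(Y\,|\,\cF)\,\big\|\,\gamma\big).
\]
We use four standard facts, in which $I$ is mutual information.
\begin{itemize}
\item[(D1)] $\D(Y\,|\,\cF,V)=\D(Y\,|\,\cF)+I(Y;V\,|\,\cF)$.
\item[(D2)] $\D(Y,Y'\,|\,\cF)=\D(Y\,|\,\cF)+\D(Y'\,|\,Y,\cF)\ge\D(Y\,|\,\cF)+\D(Y'\,|\,\cF)$.
\item[(D3)] If $f$ is an $\cF$-measurable random function with $\int e^f\ud\gamma\le1$, then $\D(Y\,|\,\cF)\ge\E f(Y)$.
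\item[(D4)] If $X$ is bounded and $Y_u=\sqrt u\,X+W$, then \cite{GSV,PP}
\[
\frac{\ud}{\ud u}\D(Y_u\,|\,\cF)=\frac12\E\big\|\E[X\,|\,Y_u,\cF]\big\|^2,\qquad
\frac{\ud^2}{\ud u^2}\D(Y_u\,|\,\cF)=\frac12\E\big\|\Cov(X\,|\,Y_u,\cF)\big\|^2 .
\]
In particular $\D(Y_u\,|\,\cF)\le u\,\E\|X\|^2/2$.
\end{itemize}

\section{Local independence implies stability: general theorem}\label{sec:general}

To include low temperatures, we allow the Gibbs measure to be conditioned on an observation.

\begin{definition}
A \emph{channel} is a probability kernel $\pi(\eta\,|\,x)$ from $\R^N$ to a finite set, which does not depend on the disorder. Draw $x^0\sim G$ and then $\eta\sim\pi(\cdot\,|\,x^0)$. The resulting \emph{state} is the random measure
\[
G^\eta(\ud x)=\frac1{Z_\eta}\,\pi(\eta\,|\,x)\,e^{-H_N(x)}\mu(\ud x).
\]
A \emph{summary} is any function $\omega$ of the disorder and $\eta$ with finitely many values.
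\end{definition}

When a channel is given, the replicas and the quantities $m$, $C$, $\delta$ and $\psi_N$ refer to the state. The channel with a single output gives back $G$. Let $\Lambda_n(C)$ be the sum of the $n$ largest eigenvalues of $C$, or of all of them if $n>N$.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:SK} with any reference measure on the ball, any channel, and any summary $\omega$. For every $s\ge0$ and every integer $n\ge1$,
\begin{equation}\label{eq:main}
\E\Big(\psi_N(s\,|\,\omega)-\frac{s^2}{4\beta^2}\Big)_+\le\frac s2\,\frac{\E\Lambda_n(C)}{N}+\frac{2s}{\sqrt n}+\frac{\Ent(\omega)}{nN}.
\end{equation}
In particular \eqref{eq:intro} holds.
\end{theorem}

\begin{remark}
Three comments on the hypotheses follow.
\begin{itemize}
\item If $\mu$ is random and independent of $g$, the theorem applies conditionally on $\mu$.
\item For spins in $[-1,1]$ one may omit the terms $i=j$ from \eqref{eq:SK}, as in \cite{WT}. This deletes the diagonal of the matrix $S$ in \eqref{eq:S}, whose entries are at most $n$ in absolute value. The proof then gives \eqref{eq:main} with the additional term $sn/2N$.
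\item The observer cannot be given all of the disorder. In the classical zero-field model with $\beta<1$, one has $\E\|C\|^2/N\to1/(1-\beta^2)$ (\cite{Tal2}, Chapter 11). This exceeds $\beta^{-2}$ when $\beta^2>1/2$.
\end{itemize}
\end{remark}

Given $n$ replicas, let $X$ be the $N\times n$ matrix with columns $x^a-m$, and let $P=I_n-\one\one^\top/n$. The columns of $XP$ are $x^a-\hat m$, where $\hat m=n^{-1}\sum_ax^a$. Thus $XP$ is a function of the replicas alone. The next lemma holds for any random probability measure on the ball.

\begin{lemma}\label{lem:replicas}
For every event $A$ determined by $\omega$,
\[
nN\,\E\big[1_A\psi_N(s\,|\,\omega)\big]\le\D\big(\sqrt s\,1_AXP+W\,\big|\,\omega\big)+\frac{sN}2 .
\]
\end{lemma}

\begin{proof}
Put $Y=\sqrt s\,1_AX+W$. Applying (D2) to the columns of $Y$ shows that the left side is at most $\D(Y\,|\,\omega)$. Now split $Y$ orthogonally into $YP$ and $Y\one/\sqrt n$, and use (D2) again. The first part contributes exactly $\D(\sqrt s\,1_AXP+W\,|\,\omega)$. The noise in the second part is independent of $(X,\omega,YP)$. By (D4) it contributes at most $s\,\E\|X\one\|^2/2n=s\,\E\Tr C/2\le sN/2$.
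\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A=\{\psi_N(s\,|\,\omega)>s^2/4\beta^2\}$ and $Y_u=\sqrt u\,1_AXP+W$. By Lemma \ref{lem:replicas}, we must bound $\D(Y_s\,|\,\omega)$.

This quantity depends only on the joint law of $\omega$ and the replicas. We may therefore resample $\omega$ from its conditional law given the replicas, keeping $A$ the same function of $\omega$. From now on $\omega$ is independent of $(g,\eta)$ given the replicas. Its entropy and the probability of $A$ are unchanged.

Let $g_t=\sqrt t\,g+\sqrt{1-t}\,g'$, and define
\[
F(t,u)=\D(g_t,Y_u\,|\,\omega),\qquad\cO=\sigma(\omega,g_t,Y_u),\qquad\hat X=\E[XP\,|\,\cO].
\]
Then $F(0,s)=\D(Y_s\,|\,\omega)$, while (D1) gives $F(1,0)=I(g;\omega)\le\Ent(\omega)$. By (D2) and (D4),
\begin{equation}\label{eq:du}
\partial_uF=\tfrac12\E\big[1_A\|\hat X\|^2\big].
\end{equation}

We next differentiate in $t$. Given $g$, the density of $(\eta,x^1,\dots,x^n)$ with respect to counting measure times $\mu^{\otimes n}$ is
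\[
Z_N^{-1}Z_\eta^{1-n}\prod_{a\le n}\pi(\eta\,|\,x^a)\,e^{-H_N(x^a)} .
\]
Its logarithmic gradient in $g$ is $\beta S/\sqrt{2N}$, where
\begin{equation}\label{eq:S}
S=\sum_{a\le n}x^a(x^a)^\top-(n-1)(C+mm^\top)-\langle xx^\top\rangle .
\end{equation}
The pair $(\omega,Y_u)$ is generated from the replicas without reference to $g$. So, given $\omega$, the pair $(g,Y_u)$ has a smooth positive density $p$ with respect to $\gamma$, the gradient of $\log p$ is bounded, and
\[
\nabla_g\log p=\frac{\beta}{\sqrt{2N}}\E[S\,|\,\omega,g,Y_u].
\]
Replacing $g$ by $g_t$ applies to $p$ the Ornstein-Uhlenbeck semigroup in the variable $g$, for time $\frac12\log(1/t)$. The logarithmic gradient becomes $\sqrt t\,\beta\,\E[S\,|\,\cO]/\sqrt{2N}$. Along this semigroup, relative entropy decreases at a rate equal to the relative Fisher information. Hence
\begin{equation}\label{eq:dt}
\partial_tF=\frac{\beta^2}{4N}\E\big\|\E[S\,|\,\cO]\big\|^2 .
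\end{equation}

Let $\Pi$ be the orthogonal projection onto the column space of $\hat X$. It is $\cO$-measurable and has rank at most $n$. For matrices $T$ and $T'$ we have $\|T\|^2\ge2\Tr(T^\top T')-\|T'\|^2$. Use this in \eqref{eq:dt} with $T'=(sN/\beta^2)1_A\Pi$, to get
\begin{equation}\label{eq:dt2}
\partial_tF\ge\frac s2\E\big[1_A\Tr(\Pi S)\big]-\frac{nNs^2}{4\beta^2}\P(A).
\end{equation}
We have $\sum_ax^a(x^a)^\top=(XP)(XP)^\top+n\hat m\hat m^\top$ and $\|\Pi\hat m\|^2-\|\Pi m\|^2\ge-2\|m\|\|\hat m-m\|$. Therefore
\[
\Tr(\Pi S)\ge\|\Pi XP\|^2-2n\sqrt N\,\|\hat m-m\|-n\Lambda_n(C)-N .
\]
Jensen's inequality gives $\E[\|\Pi XP\|^2\,|\,\cO]\ge\|\hat X\|^2$, and $\E\|\hat m-m\|\le\sqrt{N/n}$. Combining this with \eqref{eq:du} and \eqref{eq:dt2}, the terms in $\hat X$ cancel:
\[
\frac{\ud}{\ud t}F\big(t,s(1-t)\big)\ge-\frac{nNs^2}{4\beta^2}\P(A)-\frac s2\Big(2\sqrt n\,N+N+n\E\Lambda_n(C)\Big).
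\]
Integrate over $[0,1]$, apply Lemma \ref{lem:replicas}, and divide by $nN$. Since $n^{-1/2}+n^{-1}\le2n^{-1/2}$, this proves \eqref{eq:main}.

Finally, $\Lambda_n(C)\le\sqrt n\,\|C\|$ and $\delta\le1$. The choice $n=\lceil1/\delta\rceil\le2/\delta$ gives \eqref{eq:intro}. If $\delta=0$, then $\psi_N=0$.
\end{proof}

\section{Stability implies local independence at zero overlap}\label{sec:converse}

Suppose that $\mu$ lives on $\{\pm1\}^N$ and is invariant under $x\mapsto-x$. Then $m=0$, and \eqref{eq:LI} is equivalent to $\E\langle R_{12}^2\rangle\to0$. For $x^*\in\{\pm1\}^N$ put
\[
\psi_N^0(s;x^*)=\frac1N\E_W\log\int\exp\Big(\sqrt s\,W\cdot x+s\,x^*\cdot x-\frac{sN}2\Big)\mu(\ud x).
\]
Its mean $\psi_N^0(s)$ over $x^*\sim\mu$ is the visibility of the reference measure itself.

\begin{theorem}\label{thm:converse}
Let $\mu$ be as above and let $\beta_0>0$. Suppose that for every $s\ge0$,
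\[
\Var_{x^*\sim\mu}\psi_N^0(s;x^*)\to0\qquad\text{and}\qquad\limsup_{N\to\infty}\psi_N^0(s)\le\frac{s^2}{4\beta_0^2}.
\]
Then the model \eqref{eq:SK} is locally independent for every $0<\beta<\beta_0$.
\end{theorem}

\begin{proof}
Fix $\beta\le\beta_0$, and let $\mathbf Q$ be the law of $g$ tilted by $Z_N/\E Z_N$. It is the law of $g+\beta x^*(x^*)^\top/\sqrt{2N}$, with $x^*\sim\mu$ independent of $g$. Thus
\[
\KL(\mathbf Q\,\|\,\gamma)=\E\log\sum_r e^{\beta^2N(2r^2-1)/4}\int_{x\cdot x^*=Nr}e^{-H_N(x)}\mu(\ud x).
\]
There are at most $N+1$ terms, and those for $r$ and $-r$ are equal. Condition on $x^*$. By Gaussian concentration, the expected logarithm of the sum is at most the largest expected logarithm of a term with $r\ge0$, plus $o(N)$.

Guerra's replica-symmetric bound \cite{Gue} holds for any nonzero finite measure $\mu'$ on the cube and any $r\ge0$:
\[
\E\log\int e^{-H_N(x)}\mu'(\ud x)\le\E\log\int e^{\beta\sqrt r\,W\cdot x}\mu'(\ud x)+\frac{\beta^2N}4(1-r)^2 .
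\]
Indeed, the derivative along the interpolation between the two exponents is $\frac{\beta^2N}4\big((1-r)^2-\E\langle(R_{12}-r)^2\rangle_t\big)$. Apply the bound to the restriction of $\mu$ to $\{x\cdot x^*=Nr\}$, and set $s=\beta^2r$. Insert the factor $e^{s(x\cdot x^*-Nr)}$, which equals one, and then drop the restriction. This gives
\[
\frac1N\KL(\mathbf Q\,\|\,\gamma)\le\E\max_{0\le s\le\beta^2}\Big(\psi_N^0(s;x^*)-\frac{s^2}{4\beta^2}\Big)+o(1).
\]
Gaussian integration by parts shows that $\psi^0_N(\cdot\,;x^*)$ is $2$-Lipschitz. So the hypotheses give $\KL(\mathbf Q\,\|\,\gamma)=o(N)$.

The function $\log Z_N$ is $\beta\sqrt{N/2}$-Lipschitz in $g$, and its $\mathbf Q$-mean is at least $\log\E Z_N=\beta^2N/4$. By the Gaussian transport inequality,
\[
\frac{\beta^2N}{4}\ge\E\log Z_N\ge\frac{\beta^2N}4-\beta\sqrt{N\KL(\mathbf Q\,\|\,\gamma)} .
\]
Hence $N^{-1}\E\log Z_N\to\beta^2/4$ on $[0,\beta_0]$. These functions of $\beta$ are convex, so their derivatives $\frac\beta2(1-\E\langle R_{12}^2\rangle)$ converge to $\beta/2$ in the interior.
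\end{proof}

\section{Sherrington-Kirkpatrick model: classical, soft-spin and lattice variants}\label{sec:SK}

In this section $\mu$ is supported on $[-1,1]^N$. A \emph{graph of degree at most $\Delta$}, where $\Delta\ge1$, is a deterministic symmetric set $\cE\subset\{1,\dots,N\}^2$ with at most $\Delta$ elements in each row. Its \emph{local susceptibility} is
\[
\chi(\cE)=\frac1N\sum_{(i,j)\in\cE}C_{ij}^2 .
\]
Let $G_i$ be the $i$-th marginal of the state. For a law $\nu$ on $[-1,1]$ and $\xi\sim\nu$, put $\mathsf k(s,\nu)=\D(\sqrt s(\xi-\E\xi)+W)$. The following lower bounds hold for any random probability measure on $[-1,1]^N$.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item For every graph $\cE$ of degree at most $\Delta$ and every integer $\ell\ge1$, there is a summary with $\Ent(\omega)\le N\Delta\log(2\ell+1)$ such that for $0<s\le1/(2\Delta)$, almost surely,
\[
\frac4{s^2}\psi_N(s\,|\,\omega)\ge\chi(\cE)-\frac{2\Delta}\ell-2s\Delta^2 .
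\]
\item For every $s,\epsilon>0$ there is a summary with $\Ent(\omega)\le K(s,\epsilon)N$ such that, almost surely,
\[
\psi_N(s\,|\,\omega)\ge\frac1N\sum_{i\le N}\mathsf k(s,G_i)-\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $\omega=T$ be the matrix obtained from $C$ by deleting the entries outside $\cE$ and rounding the others toward zero to multiples of $1/\ell$. Then
\[
\|T\|_\op\le\Delta,\qquad\Tr(TC)\ge\|T\|^2,\qquad\chi(\cE)-2\Delta/\ell\le\|T\|^2/N\le\Delta .
\]
Apply (D3), for each value of $\omega$, with $f(y)=\frac s2y^\top Ty+\frac12\log\det(I-sT)$. For $|a|\le1/2$ we have $-\log(1-a)\le a+\frac{a^2}2(1+2|a|)$. Therefore
\[
N\psi_N(s\,|\,\omega)\ge\frac{s^2}2\E[\Tr(TC)\,|\,\omega]-\frac{s^2}4(1+2s\Delta)\|T\|^2\ge\frac{s^2}4(1-2s\Delta)\|T\|^2 ,
\]
and the claim follows.

For the second part, give the laws on $[-2,2]$ the Wasserstein distance $W_1$. This space is compact, and $\cL(\xi)\mapsto\D(\sqrt s\,\xi+W)$ is continuous on it. Partition it into finitely many cells of small diameter, and let $\omega$ list the cells of the $N$ centered marginals. Given $\omega$, the law of $x_i-m_i$ is a mixture of laws from a single cell. Since $W_1$-balls are convex, it is close to the centered version of $G_i$. Now apply (D2) to the coordinates.
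\end{proof}

\subsection{The Almeida-Thouless inequality at every temperature}

\begin{corollary}\label{cor:AT}
For the model \eqref{eq:SK} on $[-1,1]^N$, any channel, and any graph of degree at most $\Delta$,
\[
\E\big(\chi(\cE)-\beta^{-2}\big)_+\le60\,\Delta^3\delta^{1/4}.
\]
\end{corollary}

\begin{proof}
We may assume $\delta>0$. By \eqref{eq:intro} and Lemma \ref{lem:lower}, the left side is at most
\[
\frac{12\sqrt\delta}s+\frac{4\delta\Delta\log(2\ell+1)}{s^2}+\frac{2\Delta}\ell+2s\Delta^2 .
\]
Take $s=\delta^{1/4}/(2\Delta)$ and $\ell=\lceil\delta^{-1/4}\rceil$, and use $\log(2\ell+1)\le2\delta^{-1/4}$.
\end{proof}

The \emph{pinning channel} of size $k$ chooses $t$ uniformly in $\{0,\dots,k-1\}$, and then $t$ independent uniform sites. For each chosen site $i$, it reports $i$ together with an independent sign of mean $x_i$. For $\pm1$ spins it simply reveals the chosen spins.

\begin{corollary}\label{cor:pin}
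For every $N$, every $\mu$ on $[-1,1]^N$ and every $\beta>0$, the states of the pinning channel of size $k$ satisfy
\[
\E\big(\chi(\cE)-\beta^{-2}\big)_+\le60\,\Delta^3k^{-1/8}
\]
for every graph of degree at most $\Delta$.
\end{corollary}

\begin{proof}
Let $C^{(t)}$ be the covariance after $t$ reports. A new sign at site $i$ has variance at most one, and its covariance with $x_j$ is $C_{ij}^{(t)}$. By linear regression, it lowers the expected variance of $x_j$ by at least $(C^{(t)}_{ij})^2$. Thus
\[
\E\Tr C^{(t)}-\E\Tr C^{(t+1)}\ge\E\|C^{(t)}\|^2/N .
\]
Summing over $t<k$ gives $\delta^2\le1/k$.
\end{proof}

\subsection{One-spin marginals and the exact criterion}\label{sec:site}

The next statement is immediate from \eqref{eq:intro} and the second part of Lemma \ref{lem:lower}.

\begin{corollary}\label{cor:site}
For any sequence of models \eqref{eq:SK} on $[-1,1]^N$ and of channels with $\delta\to0$, and for every $s\ge0$,
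\[
\E\Big(\frac1N\sum_{i\le N}\mathsf k(s,G_i)-\frac{s^2}{4\beta^2}\Big)_+\longrightarrow0 .
\]
\end{corollary}

For $\pm1$ spins, $\mathsf k(s,G_i)\ge\frac s2C_{ii}-\Ent(G_i)$, because mutual information is at most entropy. Suppose that $\E\Tr C/N\to v$, and take $s=\beta^2v$. Then
\[
\liminf_{N\to\infty}\frac1N\sum_{i\le N}\E\,\Ent(G_i)\ge\frac{\beta^2v^2}4 .
\]
In the classical model, this is the requirement that the RS entropy be nonnegative.

\begin{remark}
Consider the classical model in a field $h>0$. When the overlap concentrates at $q$, the cavity method shows that $G_i$ converges in law to the distribution of a spin $\sigma$ in the field $h+\beta\sqrt q\,z$, with $z$ standard Gaussian (\cite{Tal1}, Section 1.7). Put $q(u)=\E\big(\E[\sigma\,|\,z,\sqrt u\,\sigma+W]^2\big)$. By (D4), Corollary \ref{cor:site} becomes
\[
\int_0^s\Big(q(u)-q-\frac u{\beta^2}\Big)\ud u\le0\qquad\text{for all }s\ge0 .
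\]
For $s\le\beta^2(1-q)$, this is the necessary and sufficient condition for the RS formula in \cite{Tal2}, Chapter 13. So nothing is lost in the classical case.
\end{remark}

\subsection{A lattice ferromagnet with mean-field disorder}

Let $d\ge2$. Let $\mu$ be the nearest-neighbor Ising ferromagnet on a cube of $N$ sites in $\mathbb Z^d$, with free boundary conditions, zero field, and coupling $b\le b_c(d)$. In this range the infinite-volume Gibbs measure is unique; see \cite{ADS} for $b=b_c$. Write $c(i)$ for its correlation between the sites $0$ and $i$. The \emph{bubble diagram} is
\[
\mathsf B=\sum_{i\in\mathbb Z^d}c(i)^2\in[1,\infty].
\]

\begin{theorem}\label{thm:lattice}
Consider the model \eqref{eq:SK} with this reference measure.
\begin{enumerate}
\item If $\beta^2\mathsf B<1$, then $\E\langle R_{12}^2\rangle\to0$, so the model is locally independent.
\item If $\beta^2\mathsf B>1$, then $\liminf_N\E\langle R_{12}^2\rangle>0$.
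\end{enumerate}
\end{theorem}

At $b=b_c$, the bubble diagram is finite for $d\ge5$ by the infrared bound \cite{FSS}. It is infinite for $d=2$ by the exact solution, and for $d=3,4$ by \cite{DP}.

\begin{proof}
For the first part we verify the hypotheses of Theorem \ref{thm:converse}, with $\beta_0^{-2}=\mathsf B$. Given $\sqrt s\,x^*+W$, the law of $x^*\sim\mu$ is the ferromagnet in an inhomogeneous field. Its covariances are nonnegative by the FKG inequality. Ding, Song and Sun \cite{DSS} proved that in any external field they are at most the zero-field correlations. These in turn are at most $c(j-i)$, by Griffiths' inequality. So (D4) gives $(\psi_N^0)''\le\mathsf B/2$, and hence $\psi^0_N(s)\le\mathsf Bs^2/4$.

Both functions $s\sum_ix_i^*\pm N\psi_N^0(s;x^*)$ are nondecreasing in $x^*$. By FKG their covariance is nonnegative, which means that
\[
\Var\psi_N^0(s;x^*)\le\frac{s^2}{N^2}\Var\sum_ix_i^*\le s^2\sqrt{\mathsf B/N}.
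\]
This proves the first part.

For the second part, suppose that $\E\langle R_{12}^2\rangle\to0$ along a subsequence. We identify the local correlations by creating a cavity of several sites, as in \cite{WT}. Let $\Lambda$ be a box of fixed size in the interior of the cube. Multiply by $\sqrt t$ every $g_{ij}$ that has an index in $\Lambda$, and let $\nu_t$ be the corresponding average $\E\langle\cdot\rangle$.

The covariance of the affected part of the Hamiltonian between replicas $a$ and $a'$ is constant if $a=a'$. Otherwise it is at most $\beta^2|\Lambda|(|R_{aa'}|+|\Lambda|/N)$ in absolute value. So for a function $f$ of two replicas, Gaussian integration by parts gives
\[
\Big|\frac{\ud}{\ud t}\nu_t(f)\Big|\le K\max_{a<a'\le4}\nu_t\Big(|f|\big(|R_{aa'}|+N^{-1}\big)\Big),\qquad K=K(\beta,|\Lambda|).
\]
Taking $f=|R_{12}|$ and using Gr\"onwall's lemma gives $\sup_t\nu_t|R_{12}|\to0$. Taking $f=x_i^1x_j^1$ then gives $\E C_{ij}-\nu_0(x_ix_j)\to0$, uniformly in the position of $\Lambda$.

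For $i,j\in\Lambda$, the number $\nu_0(x_ix_j)$ is an average of Ising correlations in $\Lambda$ over boundary conditions. By uniqueness, it is as close as we wish to $c(j-i)$ when $j-i$ is fixed and $\Lambda$ is a large box centered at $i$. Now fix $L$ and apply Corollary \ref{cor:AT} to $\cE=\{(i,j):|i-j|\le L\}$. Since $\E C_{ij}^2\ge(\E C_{ij})^2$, we get $\sum_{|i|\le L}c(i)^2\le\beta^{-2}$. Letting $L\to\infty$ yields $\beta^2\mathsf B\le1$.
\end{proof}

\section{Perceptron models}\label{sec:gardner}

Let $\varphi:\R\to[0,1]$ be a Borel function that is not zero almost everywhere. Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\R^N$, and let $\mu$ be any probability measure on the ball $\{\|x\|^2\le N\}$. Define
\begin{equation}\label{eq:perc}
G(\ud x)=\frac1{Z_N}\prod_{j\le M}\varphi\Big(\frac{g_j\cdot x}{\sqrt N}\Big)\mu(\ud x),
\end{equation}
with $G=\mu$ if $Z_N=0$. When $\varphi$ is an indicator, $G$ is $\mu$ conditioned on satisfying $M$ hard constraints. No channel is used in this section. Our hypothesis is thin-shell and overlap concentration.
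\begin{itemize}
\item[(H)] $M/N\to\alpha\in(0,\infty)$. The system with $M-1$ constraints has a positive partition function with probability tending to one. Its replicas satisfy $R_{11}\to\rho$ and $R_{12}\to q$ in probability, for constants with $v:=\rho-q>0$.
\end{itemize}
If $\inf\varphi>0$, one may equivalently impose this on the system with $M$ constraints.

Put $\Phi(y)=\E\varphi(y+\sqrt v\,W)>0$. Let $z$ be standard Gaussian. Given $z$, let $\xi$ have the law
\begin{equation}\label{eq:xi}
\frac{\varphi(\sqrt q\,z+\sqrt v\,\xi)}{\Phi(\sqrt q\,z)}\,\gamma(\ud\xi),
\end{equation}
and let $\bar\xi=\xi-\E[\xi\,|\,z]$. For $0\le r\le v$ and $s\ge0$, define
\[
\zeta(r)=\sqrt{r/v}\;\bar\xi+\sqrt{1-r/v}\;W,\qquad\Psi(r)=\D\big(\zeta(r)\,|\,z\big),\qquad\Gamma(s)=\sup_{0\le r\le v}\Big(\frac{sr}2-\alpha\Psi(r)\Big).
\]
The function $\Gamma$ takes the place of $s^2/4\beta^2=\sup_r(sr/2-\beta^2r^2/4)$.

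\begin{theorem}\label{thm:gardner}
Assume \emph{(H)}. For every sequence of summaries with $\Ent(\omega)=O(N)$ and every $s\ge0$, the model \eqref{eq:perc} satisfies
\[
\limsup_{N\to\infty}\E\,\psi_N(s\,|\,\omega)\le\Gamma(s).
\]
\end{theorem}

\begin{corollary}\label{cor:gardner}
Assume \emph{(H)}, and put $\lambda=\E\big[(\log\Phi)''(\sqrt q\,z)^2\big]$.
\begin{enumerate}
\item We have $\alpha\lambda v^2\le1$.
\item If $\mu$ is supported on $[-1,1]^N$, then $\alpha\lambda\limsup_N\E\chi(\cE_N)\le1$ for all graphs $\cE_N$ of bounded degree.
\item If $\mu$ is supported on $\{\pm1\}^N$, then $\liminf_NN^{-1}\sum_i\E\,\Ent(G_i)\ge\alpha\Psi(v)$.
\end{enumerate}
\end{corollary}

The first statement is the Gardner-Derrida condition for spherical weights. For Ising weights with RS marginals, the second (with loops only) is the corresponding stability condition, and the third is the nonnegativity of the Krauth-M\'ezard entropy.

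\subsection{Interpolating over the constraints}

Fix an even number $n$ of replicas, and define $X$ and $P$ as in Section \ref{sec:general}. Error terms $o(\cdot)$ refer to $N\to\infty$ with $n$ fixed. The first lemma describes one pattern given the replicas. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:cavity}
Let $g$ be one of the $M$ patterns. Let $G^-$ be the Gibbs measure without it, and let $m^-$ be the mean of $G^-$.
\begin{enumerate}
\item In probability, $\|C\|_\op/N\to0$, $\|m-m^-\|^2/N\to0$, and $X^\top X/N\to vI_n$.
\item There are orthonormal vectors $\theta_0,\theta_1,\dots,\theta_n$, determined by the other patterns and the replicas, such that $\Theta=(\theta_1,\dots,\theta_n)$ satisfies $\|X/\sqrt{vN}-\Theta\|\to0$ in probability.
\item The joint law of the patterns and the replicas is within $o(1)$, in total variation, of the following law $\P^*$. Draw the other patterns, and draw the replicas from $G^-$. Independently, draw $z$ and then conditionally independent $\xi_1,\dots,\xi_n$ with law \eqref{eq:xi}. Set
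\begin{equation}\label{eq:planted}
g=g'+(z-g'\cdot\theta_0)\theta_0+\sum_{a=1}^n(\xi_a-g'\cdot\theta_a)\theta_a .
\end{equation}
\end{enumerate}
\end{lemma}

Choose $K_N\to\infty$, not depending on $n$, with $K_N\le\sqrt N$ and $K_N\E\|m-m^-\|^2/N\to0$. Let $w$ be an independent uniform variable on $[0,K_N/N]$. The observer now sees some of the patterns, together with
\[
Y_u=\sqrt u\,XP+W\qquad\text{and}\qquad V=\sqrt w\,X+W'.
\]
The weak observation $V$ costs a negligible amount of entropy, and it decorrelates the observer's posterior.

Put $u_j=s(1-j/M)$. Let $J$ be uniform on $\{0,\dots,M-1\}$ and $\tau$ be uniform on $[0,N^{-1/2}]$, independent of everything else. Define
\[
\cO=\sigma\big(J,\tau,w,g_1,\dots,g_J,V,Y_{u_{J+1}+\tau}\big),\qquad\hat X=\E[X\,|\,\cO],\qquad Q=\hat X^\top\hat X/N .
\]

\begin{lemma}\label{lem:interp}
We have $\D(Y_s)\le\frac{sN}2\,\E\Tr Q-M\,\D(g_{J+1}\,|\,\cO)+o(N)$.
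\end{lemma}

\begin{proof}
Let $\cF_j=\sigma(w,g_1,\dots,g_j)$ and $F(j,u)=\D(Y_u,V\,|\,\cF_j)$. The pattern $g_{j+1}$ is standard Gaussian and independent of $\cF_j$. Two applications of (D1) therefore give
\[
F(j+1,u)-F(j,u)=I(g_{j+1};Y_u,V\,|\,\cF_j)=\D(g_{j+1}\,|\,\cF_j,Y_u,V).
\]
By (D2) and (D4), $\partial_uF(j,u)=\frac12\E\|\E[X\,|\,\cF_j,Y_u,V]P\|^2$, which lies in $[0,nN/2]$. Shifting $\tau$ by at most $s/M$ changes its law by $O(N^{-1/2})$ in total variation. Hence
\[
\E\big[F(j,u_j+\tau)-F(j,u_{j+1}+\tau)\big]=\frac sM\Big(\E\,\partial_uF(j,u_{j+1}+\tau)+O(\sqrt N)\Big).
\]
Telescope the sequence $\E F(j,u_j+\tau)$, and use $\|\hat XP\|\le\|\hat X\|$. This gives
\[
\E F(0,s+\tau)-\E F(M,\tau)\le\frac{sN}2\E\Tr Q-M\,\D(g_{J+1}\,|\,\cO)+O(\sqrt N).
\]
Finally, (D2) and (D4) give $F(0,s+\tau)\ge\D(Y_s)$ and $F(M,\tau)\le n\sqrt N$.
\end{proof}

To bound $\D(g_{J+1}\,|\,\cO)$ from below, the observer needs one direction for each replica, nearly orthogonal to the other replicas. The next lemma, also proved in Appendix \ref{app}, supplies these directions.

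\begin{lemma}\label{lem:frame}
Every sequence of values of $N$ has a subsequence for which there are numbers $\kappa_n\to0$ with the following property. For each even $n$ there are $\cO$-measurable matrices $U\in\R^{N\times n}$ and $B\in\R^{n\times n}$ such that $U^\top U=I_n$, the matrix $B$ is positive semidefinite, and $B\one=0$. Moreover, with $r_a=\min(B_{aa}^2,v)$,
\begin{gather*}
U^\top X/\sqrt N-B\to0\quad\text{and}\quad r_a-B_{aa}^2\to0\quad\text{in probability},\\
\E\|B-\diag B\|^2\le n\kappa_n+o(1),\qquad\E\Tr Q\le\E\sum_{a\le n}r_a+n\kappa_n+o(1).
\end{gather*}
\end{lemma}

\subsection{Stability for the perceptron}

\begin{proof}[Proof of Theorem \ref{thm:gardner}]
Take a subsequence that attains the limit superior, and refine it by Lemma \ref{lem:frame}. Write $g=g_{J+1}$. We construct a test function for (D3).

Choose bounded Lipschitz functions $h_1=0,h_2,\dots$ on $\R$ such that $\int e^{h_k}\ud\gamma=1$ and $\KL(\nu\,\|\,\gamma)=\sup_k\int h_k\ud\nu$ for every law $\nu$. This is possible by the Donsker-Varadhan formula. For an integer $L$, put
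\[
\Psi^k(z,r)=\E[h_k(\zeta(r))\,|\,z],\qquad\Psi_L(r)=\E\Big[1_{\{|z|\le L\}}\max_{k\le L}\Psi^k(z,r)\Big].
\]
These functions are continuous, and $\Psi_L$ increases to $\Psi$. Since $[0,v]$ is compact,
\begin{equation}\label{eq:dini}
\Gamma_L(s):=\max_{0\le r\le v}\Big(\frac{sr}2-\alpha\Psi_L(r)\Big)\ \text{decreases to}\ \Gamma(s).
\end{equation}
Fix $L$. Let $k(z,r)$ be the least $k\le L$ that maximizes $\Psi^k(z,r)$. Let $z_1,\dots,z_n$ be equally spaced in $[-L,L]$, and let $U_a$ be the columns of $U$. Define
\[
f_i(g)=\sum_{a\le n}h_{k(z_i,r_a)}(U_a\cdot g),\qquad f=\max(0,f_1,\dots,f_n).
\]
The $U_a$ are orthonormal, so $\int e^{f_i}\ud\gamma=1$ and $\int e^f\ud\gamma\le n+1$. By (D3),
\begin{equation}\label{eq:test}
\D(g\,|\,\cO)\ge\E f(g)-\log(n+1).
\end{equation}

The function $f$ is bounded uniformly in $N$. We may therefore compute its mean after changing the joint law of the patterns, the replicas and the observations by $o(1)$ in total variation. The matrices $U$ and $B$ remain the same functions of the observations.

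First replace $m$ by $m^-$ in the definition of $V$. This costs at most $\E[\sqrt{nw}\,\|m-m^-\|]=o(1)$. Now $\cO$ is generated by the other patterns, the replicas and independent noise. Next pass to the law $\P^*$ of Lemma \ref{lem:cavity}. Under this law, $(U,B,\theta_0,\Theta)$ is independent of $(z,\xi_1,\dots,\xi_n,g')$. By Lemmas \ref{lem:cavity} and \ref{lem:frame}, the matrix $\tilde B=U^\top\Theta$ satisfies $\tilde B-B/\sqrt v\to0$ in probability.

Let $\bar\xi$ now denote the vector with entries $\xi_a-\E[\xi_a\,|\,z]$. From \eqref{eq:planted}, $U^\top g=\zeta+\varepsilon$, where
\begin{align*}
\zeta_a&=\tilde B_{aa}\bar\xi_a+g'\cdot(U_a-\tilde B_{aa}\theta_a),\\
\varepsilon&=(\tilde B-\diag\tilde B)(\bar\xi-\Theta^\top g')+\E[\xi_1\,|\,z]\,\tilde B\one+(z-g'\cdot\theta_0)U^\top\theta_0 .
\end{align*}
The Gaussian term in $\zeta_a$ has variance $1-\tilde B_{aa}^2$, and $\tilde B_{aa}-\sqrt{r_a/v}\to0$. So, given $z$ and $(U,B,\theta_0,\Theta)$, the mean of $h_k(\zeta_a)$ differs from $\Psi^k(z,r_a)$ by an amount that vanishes in probability.

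Given $z$ with $|z|\le L$, the entries of $\bar\xi-\Theta^\top g'$ are independent and centered, with bounded variance. Also $\tilde B\one\to0$ and $\|U^\top\theta_0\|\le1$. Hence, for a constant $K_L$ that does not depend on $n$ or $N$,
\[
\E\Big[1_{\{|z|\le L\}}\sum_a|\varepsilon_a|\Big]\le\sqrt n\,\E\big[1_{\{|z|\le L\}}\|\varepsilon\|\big]\le K_L\big(n\sqrt{\kappa_n}+\sqrt n\big)+o(1).
\]
When $|z|>L$, bound $f$ below by zero. Otherwise bound it below by $f_i$, where $z_i$ is the grid point closest to $z$. The $h_k$ are Lipschitz, and the $\Psi^k$ are uniformly continuous on $[-L,L]\times[0,v]$. So \eqref{eq:test} gives
\[
\D(g\,|\,\cO)\ge\E\sum_{a\le n}\Psi_L(r_a)-n\epsilon_{n,L}-o(1),
\]
where $\epsilon_{n,L}\to0$ as $n\to\infty$. The expectation on the right may be taken under the original law, again by closeness in total variation.

Insert this bound and the last estimate of Lemma \ref{lem:frame} into Lemma \ref{lem:interp}:
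\[
\frac{\D(Y_s)}{nN}\le\Gamma_L(s)+\frac{s\kappa_n}2+\alpha\epsilon_{n,L}+o(1).
\]
By Lemma \ref{lem:replicas} and (D1), $nN\,\E\psi_N(s\,|\,\omega)\le\D(Y_s)+\Ent(\omega)+sN/2$. Let $N\to\infty$, then $n\to\infty$, then $L\to\infty$, and use \eqref{eq:dini}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gardner}]
Let $\varrho(t)=\frac12(t-\log(1+t))$, so that $\varrho(t)\sim t^2/4$ at zero. Gaussian laws maximize entropy for a given second moment. So any random $Y\in\R^k$ satisfies $\D(Y)\ge k\varrho(\E\|Y\|^2/k-1)$.

Differentiating $\Phi$ gives $\Var(\xi\,|\,z)=1+v(\log\Phi)''(\sqrt q\,z)$. It follows that
\[
\Psi(r)\ge\E\,\varrho\big(r(\log\Phi)''(\sqrt q\,z)\big).
\]
For the first two claims we may assume $\lambda>0$. The right side is then positive and nondecreasing for $r>0$. By Fatou's lemma, for each $\lambda'\in(0,\lambda)$ it is at least $\lambda'r^2/4$ near zero. Hence $\Gamma(s)\le s^2/(4\alpha\lambda')$ for all small $s$.

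Lemma \ref{lem:cavity} gives $\E\Tr C/N\to v$. So a constant summary has $\psi_N(s\,|\,\omega)\ge\varrho(sv)-o(1)$, and letting $s\to0$ proves the first claim. The second follows from the first part of Lemma \ref{lem:lower}, on letting $N\to\infty$, then $s\to0$, then $\ell\to\infty$.

For $\pm1$ spins, the second part of Lemma \ref{lem:lower} and the bound $\mathsf k(s,G_i)\ge\frac s2C_{ii}-\Ent(G_i)$ give
\[
\liminf_{N\to\infty}\frac1N\sum_i\E\,\Ent(G_i)\ge\frac{sv}2-\Gamma(s)=\inf_{0\le r\le v}\Big(\frac{s(v-r)}2+\alpha\Psi(r)\Big).
\]
The function $\Psi$ is nonnegative and lower semicontinuous. So the right side tends to $\alpha\Psi(v)$ as $s\to\infty$.
\end{proof}

\appendix

\section{Supplementary proofs for Section \ref{sec:gardner}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
This is a qualitative form of the random projection argument in \cite{Tal1,WT}. Let $\P^-$ be the law under which the replicas are drawn from $G^-$ and $g$ is independent of them. By (H), under $\P^-$ the Gram matrix of
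\[
m^-/\sqrt N,\quad(x^1-m^-)/\sqrt N,\ \dots,\ (x^n-m^-)/\sqrt N
\]
converges in probability to $\diag(q,v,\dots,v)$. Gram-Schmidt gives orthonormal vectors with $m^-/\sqrt N-\sqrt q\,\theta_0\to0$ and $(x^a-m^-)/\sqrt N-\sqrt v\,\theta_a\to0$. If $q=0$, take for $\theta_0$ any unit vector orthogonal to the others.

Under $\P^-$, the variables $z=g\cdot\theta_0$ and $\xi_a=g\cdot\theta_a$ are independent standard Gaussians. In $\P^-$-probability,
\begin{equation}\label{eq:proj}
\varphi\Big(\frac{g\cdot x^a}{\sqrt N}\Big)-\varphi(\sqrt q\,z+\sqrt v\,\xi_a)\to0,\qquad\Big\langle\varphi\Big(\frac{g\cdot x}{\sqrt N}\Big)\Big\rangle^--\Phi(\sqrt q\,z)\to0 .
\end{equation}
The first limit is clear for Lipschitz $\varphi$. It extends to Borel $\varphi$ by approximation in $L^1_{\rm loc}$, because both arguments are conditionally Gaussian with variance tending to $\rho>0$. For the second limit, average the first over $n'$ replicas. The two empirical averages are within $1/\sqrt{n'}$, in $L^2$, of the two terms being compared. We may let $n'\to\infty$, since $\Phi$ is Lipschitz and $\sqrt q\,z-g\cdot m^-/\sqrt N\to0$ for each $n'$.

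On $\{Z_N>0\}$, the true law has density $p$ with respect to $\P^-$, and $\P^*$ has density $p^*$, where
\[
p=\prod_{a\le n}\frac{\varphi(g\cdot x^a/\sqrt N)}{\langle\varphi(g\cdot x/\sqrt N)\rangle^-},\qquad p^*=\prod_{a\le n}\frac{\varphi(\sqrt q\,z+\sqrt v\,\xi_a)}{\Phi(\sqrt q\,z)} .
\]
Set $p=0$ on $\{Z_N=0\}$. By \eqref{eq:proj}, $p-p^*\to0$ in probability. The law of $p^*$ does not depend on $N$ and has mean one, while $p$ has mean at most one. So $(p^*-p)_+\to0$ in $L^1(\P^-)$, and then $p-p^*\to0$ in $L^1(\P^-)$. This proves the third claim. It also shows that $Z_N>0$ with probability tending to one, and that limits in $\P^-$-probability hold under the true law.

By \eqref{eq:proj}, the supremum of $\ud G/\ud G^-$ is bounded in probability. By (H), the covariance of $G^-$ has operator norm $o(N)$. Therefore
\[
\sup_{\|e\|=1}\big\langle(e\cdot(x-m^-))^2\big\rangle=o(N)\quad\text{in probability}.
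\]
This bounds both $\|C\|_\op$ and $\|m-m^-\|^2$, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
Regard $X$ as a vector in $\R^{Nn}$. Integrating the second identity of (D4) over the range of $w$ gives
\begin{equation}\label{eq:pure}
\E\|\Cov(X\,|\,\cO)\|^2\le nN^2/K_N=o(N^2).
\end{equation}
Also $Q\preceq\E[X^\top X\,|\,\cO]/N$, so Lemma \ref{lem:cavity} gives
\begin{equation}\label{eq:Qop}
\E\big(\|Q\|_\op-v\big)_+\to0 .
\end{equation}

We next show that $Q$ is nearly diagonal. Construct the models for all $n$ from one infinite sequence of replicas and of noise columns. Knowing $Y_u$ amounts to knowing the differences between the columns of $\sqrt u\,X+W$, together with the independent noise $W\one$. Discard the latter from $\cO$, and call the result $\cO_n$. This does not change $\hat X$, and the $\sigma$-fields $\cO_n$ increase with $n$.

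Write $X_a$ for the columns of $X$, and put
\[
e_n=\frac1N\E\big\|\E[X_1\,|\,\cO_n]\big\|^2 .
\]
These numbers are nondecreasing in $n$ and at most one. Pass to a subsequence along which every $e_n$ converges, and let $d_n$ be the limit of $e_n-e_{n/2}$. Then $d_n\to0$.

Let $\check X_1=\E[X_1\,|\,\cO_{n/2}]$, so that $\E\|\hat X_1-\check X_1\|^2=N(e_n-e_{n/2})$. For $b>n/2$, the column $X_b$ is independent of $\check X_1$ given the patterns. Hence $\E(\check X_1\cdot X_b)^2\le4N\,\E\|C\|_\op=o(N^2)$. Now $NQ_{1b}=\E[\hat X_1\cdot X_b\,|\,\cO]$, and $X^\top X/N\to vI_n$ with $v\le1$. It follows that
\[
\sum_{b>n/2}\E Q_{1b}^2\le\frac1{N^2}\E\big\|X^\top(\hat X_1-\check X_1)\big\|^2+o(1)\le d_n+o(1).
\]
By symmetry among the replicas,
\begin{equation}\label{eq:diag}
\E\|Q-\diag Q\|^2\le2nd_n+o(1).
\end{equation}

Let $\Pi$ be the projection onto the orthogonal complement of the vector $\hat X\one$. Take a polar decomposition $\Pi\hat X/\sqrt N=UB$, with $B$ positive semidefinite and with the orthonormal columns of $U$ in the range of $\Pi$. Then $B=U^\top\hat X/\sqrt N$ and $B\one=0$. By \eqref{eq:pure}, $U^\top X/\sqrt N-B\to0$ in probability.

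The matrix $Q-B^2$ is positive semidefinite, has rank at most one, and has trace at most $\|Q\|_\op$. In particular $B_{aa}^2\le\|Q\|_\op$, so $r_a-B_{aa}^2\to0$ by \eqref{eq:Qop}. The Powers-St{\o}rmer inequality \cite{PS} states that $\|T^{1/2}-T'^{1/2}\|^2\le\Tr|T-T'|$ for positive semidefinite $T$ and $T'$. It gives
\[
\|B-\diag B\|^2\le\|B-(\diag Q)^{1/2}\|^2\le\|Q\|_\op+\sqrt n\,\|Q-\diag Q\| .
\]
Finally, $\Tr Q-\sum_aB_{aa}^2\le\|Q\|_\op+\|B-\diag B\|^2$. By \eqref{eq:Qop} and \eqref{eq:diag}, the lemma holds with $\kappa_n=\sqrt{2d_n}+2/n$.
\end{proof}

\end{document}
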